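# Approximate checking of strong optimality in interval linear programming with inequality and nonnegativity constraints: a square-root law in the degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interval linear programs with inequality constraints and nonnegative variables. Deciding whether a point is optimal for every realization is co-NP-hard. We determine, up to absolute constants, how much is lost when exact checking is replaced by the single linear program that seeks multipliers affine in the cost vector. Suppose that $k$ cost coefficients are intervals and that the point has degeneracy $d\ge1$. Then this program underestimates the admissible widening of the cost intervals by a worst-case factor of order $\min\{k,\sqrt{k\ln(1+d/k)}\}$. In particular, the factor is $O(\sqrt d)$, whatever the numbers of variables, constraints and intervals. If the cost box is replaced by an arbitrary centrally symmetric polytope, the best bound in terms of $d$ is exactly $2d+1$. The same bounds hold for affine decision rules in linear inequality systems with $d$ adjustable variables and an uncertain right-hand side.

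*MSC:* 90C05, 90C31, 65G40

*Keywords:* Interval linear programming; Strong optimal solutions; Degeneracy; Affine decision rules

## 1. Introduction

Solutions that remain optimal for every realization of an interval linear programming (IvLP) problem have been studied in several papers, see, e.g., [1–4]. For inequality constraints and nonnegative variables, Luo, Li and Wang [1] reduced the checking of such a solution $x^*$ to finitely many linear systems. Their number is exponential in the number of positive entries of $x^*$, and the problem is co-NP-hard in general [5]. On the other hand, it is easy at a nondegenerate point [6]. This raises the question of how accurate an efficient test can be at a degenerate point.

In this paper we analyse a test that consists of one linear program. Let $\rho^*$ be the largest factor by which the radii of the cost intervals can be multiplied while $x^*$ stays optimal for all realizations. The test returns a lower bound $\rho_a$. We prove that

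$$\rho_a\le\rho^*\le\min\Big\{k,\ C\sqrt{k\ln(1+d/k)}\Big\}\,\rho_a\le C\sqrt d\,\rho_a . \tag{1}$$

Here $k$ is the number of interval cost coefficients, $d\ge 1$ is the degeneracy of $x^*$, and $C$ is a large absolute constant. We show that the first factor in (1) is the true worst-case order for this test for all $k$ and $d$. We also show that the square root is lost for general centrally symmetric cost sets.

We use the following notation. An interval matrix is a set $\mathbf A=[\underline A,\overline A]=\{A;\ \underline A\le A\le\overline A\}$, and interval vectors are defined in the same way. The center and radius of $\mathbf c$ are $c_c$ and $c_\Delta$, and for $\rho\ge0$ we put

$$\mathbf c_\rho=[c_c-\rho c_\Delta,\ c_c+\rho c_\Delta].$$

The vector of ones is $e$, the unit vectors are $e_j$, and $|\Lambda|$ is the entrywise absolute value of a matrix $\Lambda$. The $i$-th row of $A$ is $A_{i,\cdot}$.

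## 2. The radius of strong optimality and some preliminaries

Let $\mathbf A$ be an $m\times n$ interval matrix, and consider the IvLP problem

$$\min\ \mathbf c^Tx\quad\text{subject to }\mathbf Ax\le\mathbf b,\ x\ge0. \tag{2}$$

Let $E$ be the $n\times k$ matrix whose columns are the nonzero vectors $(c_\Delta)_je_j$, and assume $k\ge1$. Then $\mathbf c_\rho=\{c_c+\rho Eu;\ u\in[-1,1]^k\}$.

### 2.1. The radius, the degeneracy and the test

**Definition 2.1** ([1,2]). A vector is an $(\mathbf A,\mathbf b,\mathbf c)$-*strong optimal solution* of (2) if it is optimal for every choice of $A\in\mathbf A$, $b\in\mathbf b$ and $c\in\mathbf c$.

Every such solution lies in the polyhedron $X$ of points that satisfy $\overline Ax\le\underline b$, $x\ge0$ and are optimal for the realization $(\underline A,\overline b,c_c)$. Linear programming decides membership in $X$, and finds a point of $X$ if one exists. From now on, $x^*\in X$.

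Let $D$ be the $N\times n$ matrix whose rows are $-\underline A_{i,\cdot}$ for all $i$ with $\underline A_{i,\cdot}x^*=\overline b_i$, and $e_j^T$ for all $j$ with $x_j^*=0$.

**Definition 2.2.**

1. The *radius* $\rho^*$ is the supremum of all $\rho\ge0$ for which $x^*$ is $(\mathbf A,\mathbf b,\mathbf c_\rho)$-strong optimal.
2. The *degeneracy* of $x^*$ is $d=N-\operatorname{rank}D$.
3. The *affine radius* is
$$\rho_a=\sup\{\rho;\ D^T\lambda=c_c,\ \ D^T\Lambda=\rho E,\ \ |\Lambda|e\le\lambda\}, \tag{3}$$
where $\lambda\in\mathbb R^N$ and $\Lambda\in\mathbb R^{N\times k}$.

The rows $e_j^T$ are independent, so $d\le m$. Problem (3) is a linear program with $O(Nk)$ variables.

The test (3) applies a known idea, the affine decision rules of Ben-Tal et al. [7]. It is also an instance of the linear containment conditions of [8]. Our contribution is its worst-case analysis.

Tolerance methods [6,9] work with one basis and can return zero at a degenerate point with positive radius (see Example 2). Hladík [10] gives a sufficient condition for degenerate points, without an approximation guarantee. Known guarantees for affine rules grow with the number of uncertain right-hand sides [11], or with the number of generators of a zonotope [12]. General algorithms for containment of a cube or a zonotope lose the square root of the dimension, up to logarithms [13,14]. Bound (1) improves on these when $d$ is much smaller than $k$.

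For two-sided constraints that are symmetric about the origin, a factor $1+\sqrt d$ follows from the Kadec–Snobar theorem [15], for any symmetric uncertainty set. The constraints $\lambda\ge0$ are one-sided, and Theorem 4.2 shows that such a general statement is then false.

### 2.2. Preliminaries

The first lemma is the dual form of [1, Theorem 4.1].

**Lemma 2.1.** *The point $x^*$ is $(\mathbf A,\mathbf b,\mathbf c_\rho)$-strong optimal if and only if the system*

$$D^T\lambda=c_c+\rho Eu,\qquad\lambda\ge0 \tag{4}$$

*is solvable for every $u\in[-1,1]^k$.*

**Proof.** The feasible set of every realization contains $x^*$ and is contained in the feasible set of the realization $(\underline A,\overline b)$. Hence only that realization matters, and (4) is its optimality condition. □

The cone $\{D^T\lambda;\ \lambda\ge0\}$ is closed, so $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal exactly when $\rho^*\ge1$. A feasible point of (3) gives the solution $\lambda+\Lambda u$ of (4). Therefore $\rho_a\le\rho^*$.

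We shall work with a general system

$$\gamma_i+p_i^Tu+q_i^Tv\ge0,\qquad i=1,\dots,N, \tag{5}$$

where $p_i\in\mathbb R^k$ and $q_i\in\mathbb R^d$. We call (5) *solvable on* $U\subseteq\mathbb R^k$ if it has a solution $v$ for each $u\in U$. We call it *affinely solvable on* $U$ if $v$ can be chosen as an affine function of $u$.

**Lemma 2.2.** *Fix $k$, $d$ and $\Gamma\ge1$. Suppose that every system (5) that is solvable on $[-1,1]^k$ is affinely solvable on $\Gamma^{-1}[-1,1]^k$. Then $\rho^*\le\Gamma\rho_a$.*

**Proof.** Let $0<\rho<\rho^*$. By (4), there are $\gamma$ and $P$ with $D^T\gamma=c_c$ and $D^TP=\rho E$. Let the $d$ columns of $Q$ form a basis of $\ker D^T$. The solutions of the equation in (4) are the vectors $\gamma+Pu+Qv$, so (4) has the form (5).

Let $v^0+Vu$ be an affine solution on $\Gamma^{-1}[-1,1]^k$. Then $\lambda=\gamma+Qv^0$ and $\Lambda=(P+QV)/\Gamma$ are feasible in (3) with value $\rho/\Gamma$. □

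For a polytope $U=-U$, put $\|p\|_U=\max_{u\in U}u^Tp$. For the cube this is $\|p\|_1$. Define

$$K=\Big\{\xi\in\mathbb R^N;\ \xi\ge0,\ \sum_i\xi_iq_i=0\Big\},\qquad R(\xi,Y)=\sum_i\xi_i\|p_i-Yq_i\|_U,$$

where $Y\in\mathbb R^{k\times d}$.

**Lemma 2.3.** *(i) If (5) is solvable on $U$, then*

$$\Big\|\sum_i\xi_ip_i\Big\|_U\le\gamma^T\xi\qquad\text{for all }\xi\in K. \tag{6}$$

*(ii) Let $\Gamma>0$. If for each $\xi\in K$ there is a $Y$ with $R(\xi,Y)\le\Gamma\gamma^T\xi$, then (5) is affinely solvable on $\Gamma^{-1}U$.*

**Proof.** (i) Add the inequalities (5) with weights $\xi_i$, and minimize over $u\in U$.

(ii) The function $v^0-Y^Tu$ solves (5) on $\Gamma^{-1}U$ provided that

$$u^T(p_i-Yq_i)\le\Gamma(\gamma_i+q_i^Tv^0)$$

for all $i$ and all vertices $u$ of $U$. Suppose that this linear system in $(Y,v^0)$ has no solution. By the Farkas lemma there are $\mu_{iu}\ge0$ with

$$\sum\mu_{iu}q_i=0,\qquad\sum\mu_{iu}uq_i^T=0,\qquad\sum\mu_{iu}u^Tp_i>\Gamma\sum\mu_{iu}\gamma_i .$$

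Put $\xi_i=\sum_u\mu_{iu}$. Then $\xi\in K$, and every $Y$ satisfies

$$R(\xi,Y)\ge\sum\mu_{iu}u^T(p_i-Yq_i)>\Gamma\gamma^T\xi .$$

This contradicts the assumption. □

## 3. The upper bound for interval costs

In this section $U=[-1,1]^k$, and we write

$$\omega(s)=\sqrt{k\ln(1+s/k)}.$$

The function $\omega$ is increasing, $\omega(s)\le\sqrt s$, and $\omega(as)\le\sqrt a\,\omega(s)$ for $a\ge1$.

We first verify the condition of Lemma 2.3(ii) for vectors $\xi$ with small support. The proof uses Fisher information and a squared-cosine density, as is customary with the van Trees inequality [16].

**Lemma 3.1.** *Assume (6). If $\xi\in K$ has at most $M\ge1$ nonzero entries, then there is a $Y$ with $R(\xi,Y)\le15\,\omega(M)\,\gamma^T\xi$.*

**Proof.** Discard the indices with $\xi_i=0$. We have $\min_YR(\xi,Y)=\sum_{j=1}^k\delta_j$, where

$$\delta_j=\min_{y\in\mathbb R^d}\sum_i\xi_i|p_{ij}-q_i^Ty|.$$

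Linear programming duality, applied for each $j$, gives vectors $\varphi_i\in[-1,1]^k$ such that

$$\sum_i\xi_i\varphi_{ij}q_i=0,\qquad\sum_i\xi_i\varphi_{ij}p_{ij}=\delta_j,\qquad j=1,\dots,k. \tag{7}$$

Define the even log-concave function

$$\psi(s)=\begin{cases}1&|s|\le\frac12,\\ \cos^2\big(\pi(|s|-\frac12)\big)&\frac12<|s|<1,\\ 0&|s|\ge1.\end{cases}$$

Put $L=11\ln(1+M/k)$. Let $w\in\mathbb R^k$ be a random vector whose density $f$ is proportional to

$$\exp\big(-kL\|w\|_2^2/2\big)\prod_i\psi(\varphi_i^Tw),$$

and let $Z=\sum_i\xi_i(\varphi_i^Tw)p_i$. By (7), both vectors with entries $\xi_i(1\pm\varphi_i^Tw)$ belong to $K$. Applying (6) to them and using the triangle inequality, we get

$$\|Z\|_1\le\gamma^T\xi. \tag{8}$$

We now bound $I_j=\int_{f>0}(\partial_jf)^2/f$. The density $f$ has a Lipschitz gradient, and it decays at a Gaussian rate together with its first two derivatives. Hence $\int\partial_j^2f=0$, and

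$$I_j=\mathbb E\big[-\partial_j^2\ln f\big]=kL+\sum_i\varphi_{ij}^2\,\mathbb E\big[(-\ln\psi)''(\varphi_i^Tw)\big].$$

Here $(-\ln\psi)''$ equals $0$ for $|s|<\frac12$ and $2\pi^2/\psi(s)$ for $\frac12<|s|<1$.

Fix $i$ with $\varphi_i\ne0$, and integrate $f$ over the hyperplanes $\varphi_i^Tw=s$. Marginals of log-concave functions are log-concave [17], and $\|\varphi_i\|_2^2\le k$. So the density of $\varphi_i^Tw$ has the form $\psi(s)\exp(-Ls^2/2)h(s)$, where $h$ is even and log-concave, and hence nonincreasing in $|s|$. The interval $|s|\le\frac14$ has probability at most one, which gives $h(\frac12)\le2\exp(L/32)$. Therefore

$$\mathbb E\big[(-\ln\psi)''(\varphi_i^Tw)\big]\le2\pi^2\exp(-L/8)\,h(\tfrac12)\le40\exp(-L/11)=\frac{40k}{k+M}.$$

Since $s/(1+s)\le\ln(1+s)$, we obtain

$$I_j\le kL+\frac{40kM}{k+M}\le51\,\omega(M)^2. \tag{9}$$

By (7), $Z_j$ is a linear function of $w$ with $\partial_jZ_j=\delta_j$. For $a>0$, let $T_a(z)=\max\{-a,\min\{z,a\}\}$. Integration by parts and the Cauchy–Schwarz inequality give

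$$\delta_j\,\mathbb P(|Z_j|<a)=-\int T_a(Z_j)\,\partial_jf\le a\sqrt{I_j}.$$

If $\delta_j>0$, we integrate $\mathbb P(|Z_j|\ge a)\ge1-a\sqrt{I_j}/\delta_j$ over $0\le a\le\delta_j/\sqrt{I_j}$. This yields $\delta_j\le2\sqrt{I_j}\,\mathbb E|Z_j|$, which also holds when $\delta_j=0$. Summing over $j$ and using (8), (9) and $2\sqrt{51}<15$ proves the lemma. □

Next we reduce the support of $\xi$ to $O(d)$ without leaving $K$. This requires an $\ell_1$ sparsifier that also preserves prescribed linear equations. Sparsifiers of size $O(d\log d)$ are due to Talagrand [18]. Sparsifiers of linear size, and the idea of following the volume of a convex body as segments are added and subtracted, are due to Reis and Rothvoss [19]. Potential arguments for partial colorings within a subspace appear in the spectral setting in [20]. We prove the version that we need in full.

**Lemma 3.2.** *Let $q_1,\dots,q_N\in\mathbb R^d$, and let $H\subseteq\mathbb R^N$ be a subspace of codimension $h\le N/8$. There is a $\chi\in H\cap[-1,1]^N$ with at least $N/2$ entries equal to $\pm1$ such that*

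$$\Big|\sum_i\chi_i|q_i^Ty|\Big|\le24\sqrt{d/N}\,\sum_i|q_i^Ty|\qquad\text{for all }y\in\mathbb R^d. \tag{10}$$

**Proof.** If all $q_i$ vanish, take a vertex of $H\cap[-1,1]^N$. Otherwise we may pass to their span, and so assume that they span $\mathbb R^d$. Consider the open convex cone

$$\Omega=\Big\{\mu\in\mathbb R^N;\ \sum_i\mu_i|q_i^Ty|>0\text{ for all }y\ne0\Big\}.$$

For $\mu\in\Omega$, define

$$W(\mu)=\Big\{z\in\mathbb R^d;\ z^Ty\le\sum_i\mu_i|q_i^Ty|\text{ for all }y\Big\},\qquad\Phi(\mu)=-\ln\operatorname{vol}W(\mu).$$

The set $W(\mu)$ is a centrally symmetric convex body. For $0\le\theta\le1$ we have

$$\theta W(\mu)+(1-\theta)W(\mu')\subseteq W(\theta\mu+(1-\theta)\mu'),$$

so $\Phi$ is convex by the Brunn–Minkowski inequality. Also, $\Phi(t\mu)=\Phi(\mu)-d\ln t$, and $\Phi$ is bounded below on bounded sets. As $\mu$ approaches a boundary point of $\Omega$, the body $W(\mu)$ stays bounded and its width in some direction tends to zero. Hence $\Phi(\mu)\to\infty$ there.

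Let $\tau_i(\mu)$ be $2\|q_i\|_2$ times the $(d-1)$-volume of the projection of $W(\mu)$ onto $q_i^\perp$, divided by $\operatorname{vol}W(\mu)$. Put $\tau_i=0$ if $q_i=0$. For $s\ge0$, the set $W(\mu+se_i)$ contains $W(\mu)+s[-q_i,q_i]$. For $s<0$, it contains $(W(\mu)+sq_i)\cap(W(\mu)-sq_i)$. Integrating the lengths of the chords parallel to $q_i$, we find for small $s$ of either sign that

$$\Phi(\mu+se_i)\le\Phi(\mu)-\ln\big(1+s\tau_i(\mu)\big). \tag{11}$$

Together with convexity, this shows that $\partial_i\Phi=-\tau_i$ exists everywhere on $\Omega$. A convex function with this property is continuously differentiable.

Put $\varepsilon=8\sqrt{d/N}$. On the open set of pairs $(\chi,t)$ with $te\pm\chi\in\Omega$, define

$$\Theta(\chi,t)=\Phi(te+\chi)+\Phi(te-\chi)-2\Phi(e),\qquad\Psi(\chi,t)=\Theta(\chi,t)+\frac{2dt}{\varepsilon}-\frac dN\|\chi\|_2^2 .$$

Convexity gives $\Theta(\chi,t)\ge-2d\ln t$, with equality at $\chi=0$. By the properties above, $\Psi$ attains its minimum subject to $\chi\in H\cap[-1,1]^N$, and the minimizers form a compact set.

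Let $(\chi,t)$ be any minimizer. Comparison with $(0,\varepsilon)$ gives $t/\varepsilon-\ln(t/\varepsilon)\le\frac32$, so $t\le3\varepsilon$. Since $te\pm\chi\in\Omega$, inequality (10) follows.

Put $\sigma_i=\tau_i(te+\chi)+\tau_i(te-\chi)$. The condition $\partial_t\Psi=0$ reads $\sum_i\sigma_i=2d/\varepsilon$. Hence

$$\sigma_i^2>d/N\quad\text{for at most }N/4\text{ indices }i. \tag{12}$$

It remains to find a minimizer with many entries $\pm1$. Since $\Theta$ need not be twice differentiable, we smooth it. Fix a compact neighborhood of the set of minimizers inside the domain. On it, let $\Theta_\nu$ be the convolution of $\Theta$ with a smooth probability density supported in the ball of radius $1/\nu$. Let $(\chi^\nu,t^\nu)$ solve the same minimization problem within this neighborhood, with $\Theta_\nu$ in place of $\Theta$.

Along a subsequence, $(\chi^\nu,t^\nu)$ converges to a minimizer $(\chi,t)$ of $\Psi$, and the set $S=\{i;\ |\chi_i^\nu|<1\}$ does not depend on $\nu$. Let $G_\nu$ be the Hessian of $\Theta_\nu$ with respect to $\chi$ at $(\chi^\nu,t^\nu)$. It is positive semidefinite. By (11),

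$$\Phi(\mu+se_i)+\Phi(\mu-se_i)-2\Phi(\mu)\le-\ln\big(1-s^2\tau_i(\mu)^2\big).$$

Convolving, dividing by $s^2$ and letting $s\to0$, we get $\limsup_\nu(G_\nu)_{ii}\le\sigma_i^2$ from the continuity of $\tau_i$. Here $\sigma_i$ is evaluated at $(\chi,t)$.

Let $T=\{i\in S;\ \sigma_i^2\le d/N\}$. For large $\nu$, the second-order optimality condition gives $z^TG_\nu z\ge(2d/N)\|z\|_2^2$ for all $z\in H$ supported on $T$. These vectors form a subspace of dimension at least $|T|-h$. Taking the trace of the $T\times T$ block of $G_\nu$ and passing to the limit, we obtain

$$\frac{2d}N\,(|T|-h)\le\frac dN\,|T|.$$

Thus $|T|\le2h\le N/4$, and (12) gives $|S|\le N/2$. All entries of $\chi$ outside $S$ are $\pm1$. □

**Lemma 3.3.** *Put $C_0=3\cdot10^5$. Let $q_i\in\mathbb R^d$, $\ell_i\in\mathbb R^h$ and $\xi_i\ge0$ for $i=1,\dots,N$. There is an $\eta\ge0$ with at most $C_0(d+h)$ nonzero entries such that $\sum_i\eta_i\ell_i=\sum_i\xi_i\ell_i$ and*

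$$\frac12\sum_i\xi_i|q_i^Ty|\le\sum_i\eta_i|q_i^Ty|\le\frac32\sum_i\xi_i|q_i^Ty|\qquad\text{for all }y. \tag{13}$$

**Proof.** Start with $\eta=\xi$. While the support of $\eta$ has size $M>C_0(d+h)$, apply Lemma 3.2 on this support to the vectors $\eta_iq_i$ and the subspace $\{\chi;\ \sum_i\chi_i\eta_i\ell_i=0\}$. After a change of sign if necessary, at least $M/4$ entries of $\chi$ equal $-1$. Replace $\eta_i$ by $\eta_i(1+\chi_i)$.

Each step preserves the equations and reduces the support to size at most $3M/4$. It changes $\sum_i\eta_i|q_i^Ty|$ by a relative amount of at most $24\sqrt{d/M}$. These amounts sum to at most $24C_0^{-1/2}/(1-\sqrt3/2)<\frac13$. So the total factor lies between $\frac23$ and $\exp(\frac13)<\frac32$. □

We can now prove the main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $k,d\ge1$. Every system (5) that is solvable on $[-1,1]^k$ is affinely solvable on $\Gamma^{-1}[-1,1]^k$, where*

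$$\Gamma=\min\Big\{k,\ C\sqrt{k\ln(1+d/k)}\Big\}. \tag{14}$$

**Proof.** The factor $k$ comes from the classical 100% rule. Let $v^{j\pm}$ solve (5) for $u=\pm e_j$. For $\|u\|_\infty\le1/k$, the convex combination

$$v(u)=\frac1{2k}\sum_j\big[(1+ku_j)v^{j+}+(1-ku_j)v^{j-}\big]$$

solves (5).

For the second factor, fix $\xi\in K$ and put $M=8C_0d$. Apply Lemma 3.3 with $\ell_i=(q_i,\gamma_i)$. We obtain $\eta^0\in K$ with $\gamma^T\eta^0=\gamma^T\xi$ and at most $M/2$ nonzero entries. By Lemmas 2.3(i) and 3.1, there is a $Y^0$ with

$$R(\eta^0,Y^0)\le15\,\omega(M)\,\gamma^T\xi .$$

We show that $Y^0$ is also good for $\xi$. Apply Lemma 3.3 to $\xi$ again, now with $\ell_i=(q_i,\gamma_i,\|p_i-Y^0q_i\|_1)$. This gives $\eta^1\in K$ with at most $M/2$ nonzero entries and

$$\gamma^T\eta^1=\gamma^T\xi,\qquad R(\eta^1,Y^0)=R(\xi,Y^0).$$

Lemma 3.1, applied to $\eta^0+\eta^1$, gives a $Y^1$ with

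$$R(\eta^0,Y^1)+R(\eta^1,Y^1)\le30\,\omega(M)\,\gamma^T\xi .$$

Using (13) for each row of $Y^1-Y^0$, we get

$$\sum_i\eta_i^1\|(Y^1-Y^0)q_i\|_1\le3\sum_i\eta_i^0\|(Y^1-Y^0)q_i\|_1\le3R(\eta^0,Y^1)+3R(\eta^0,Y^0).$$

Therefore

$$R(\xi,Y^0)=R(\eta^1,Y^0)\le R(\eta^1,Y^1)+3R(\eta^0,Y^1)+3R(\eta^0,Y^0)\le135\,\omega(M)\,\gamma^T\xi .$$

Since $\omega(M)\le\sqrt{8C_0}\,\omega(d)$, Lemma 2.3(ii) proves the theorem with $C=135\sqrt{8C_0}$. □

**Theorem 3.2.** *Let $x^*\in X$ have degeneracy $d$ in problem (2). If $d=0$, then $\rho_a=\rho^*$. If $d\ge1$, then (1) holds. In that case $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal when $\rho_a\ge1$, and it is not when $\Gamma\rho_a<1$, with $\Gamma$ as in (14).*

**Proof.** For $d=0$, system (5) has no variable $v$, so Lemma 2.2 applies with $\Gamma=1$. For $d\ge1$, combine Lemma 2.2 with Theorem 3.1. □

The test also applies to the existence of strong optimal solutions.

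**Corollary 3.1.** *Suppose that (2) has rational data, $m\ge1$ and $X\ne\emptyset$. The supremum of all $\rho$ for which an $(\mathbf A,\mathbf b,\mathbf c_\rho)$-strong optimal solution exists can be approximated within the factor $C\sqrt m$ in polynomial time.*

**Proof.** Let $\hat x$ be such a solution and let $x\in X$. The affine function $u\mapsto(c_c+\rho Eu)^T(x-\hat x)$ is nonnegative on the cube and vanishes at $u=0$. Hence it vanishes identically, and $x$ is such a solution too. So the required supremum equals $\rho^*$ at any point of $X$. Find one such point, solve (3), and use $d\le m$. □

## 4. Sharpness and general cost sets

In this section we show that (14) has the right order, and that the square root does not extend to all symmetric cost sets.

Let $\Gamma(k,d)$ be the supremum of $\rho^*/\rho_a$ over all problems (2) with at most $k$ interval cost coefficients and all $x^*\in X$ with degeneracy at most $d$ and $0<\rho^*<\infty$.

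For a nonempty set $\mathcal G=-\mathcal G\subseteq\{-1,1\}^k$, consider the problem

$$\min\ x_0+\sum_{j=1}^k[-1,1]x_j\quad\text{subject to }g^T(x-e)\le x_0-1\ \ (g\in\mathcal G),\quad x_0\ge0,\ x\ge0, \tag{15}$$

and the point $x^*=(1,e)$.

**Lemma 4.1.** *In (15), the degeneracy of $x^*$ is at most $|\mathcal G|$, and*

$$\rho^*=\min_{z\ne0}\ \max_{g\in\mathcal G}\frac{g^Tz}{\|z\|_1},\qquad\rho_a\le\frac1k .$$

**Proof.** The rows of $D$ are $(1,-g^T)$, so the feasible directions $(z_0,z)$ are those with $z_0\ge\max_gg^Tz$. Along such a direction, the worst cost in $\mathbf c_\rho$ changes at the rate $z_0-\rho\|z\|_1$. This gives $\rho^*$.

In (3), the equation $D^T\lambda=c_c$ implies $\sum_i\lambda_i=1$. The entries of $D$ are $\pm1$, so $D^T\Lambda=\rho E$ implies $\rho\le\sum_i|\Lambda_{ij}|$ for each $j$. Summing over $j$ gives $k\rho\le1$. □

**Theorem 4.1.** *There are absolute constants $c',C>0$ such that, for all $k,d\ge1$,*

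$$c'\min\Big\{k,\sqrt{k\ln(1+d/k)}\Big\}\le\Gamma(k,d)\le C\min\Big\{k,\sqrt{k\ln(1+d/k)}\Big\}.$$

**Proof.** The upper bound follows from Theorem 3.2, because $k\ln(1+d/k)$ increases in both variables.

For the lower bound, let $r,s\ge1$ be integers. Apply Lemma 3.3 to the $2^r$ sign vectors of $\mathbb R^r$, with $\xi_i=2^{-r}$ and $\ell_i=1$. We obtain a probability distribution $\eta$ on at most $2C_0r$ sign vectors $a$. By Khintchine's inequality, the average of $|a^Tz|$ over all sign vectors is at least $\|z\|_2/\sqrt3$. Hence

$$\sum_a\eta_a|a^Tz|\ge\frac{\|z\|_1}{4\sqrt r}\qquad\text{for all }z\in\mathbb R^r.$$

Let $\mathcal G\subseteq\{-1,1\}^{rs}$ consist of all vectors $(\pm a,\dots,\pm a)$ with $s$ blocks, arbitrary signs, and $a$ in the support of $\eta$. Then $|\mathcal G|\le C_1r2^{s-1}$, where $C_1=4C_0$. For $z=(z^1,\dots,z^s)$ we have

$$\max_{g\in\mathcal G}g^Tz=\max_a\sum_{l=1}^s|a^Tz^l|\ge\frac{\|z\|_1}{4\sqrt r}.$$

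By Lemma 4.1, $\Gamma(k,d)\ge s\sqrt r/4$ whenever $rs\le k$ and $C_1r2^{s-1}\le d$. There are three cases.

- If $d<C_1$, the trivial bound $\Gamma(k,d)\ge1$ suffices.
- If $C_1\le d<C_1k$, take $s=1$ and $r=\lfloor d/C_1\rfloor$. The resulting bound has order $\sqrt d$, and $\sqrt d\ge\sqrt{k\ln(1+d/k)}$.
- If $d\ge C_1k$, take $s=\min\{k,\,1+\lfloor\log_2(d/(C_1k))\rfloor\}$ and $r=\lfloor k/s\rfloor$. The resulting bound is at least $\sqrt{ks/32}$, and $s$ is at least a constant times $\min\{k,\ln(1+d/k)\}$. □

We now replace the cube by an arbitrary polytope $U=-U$. Thus the costs range over $c_c+\rho EU$, where $E$ is any matrix, and $\rho_a$ is the largest radius admitting multipliers affine in $u$. The proof of Lemma 2.2 is unchanged.

Conversely, every system $\gamma+Pu+Qv\ge0$ with $\operatorname{rank}Q=d<N$ arises in this way. Let the columns of $D$ be a basis of $\ker Q^T$, and take the constraints $Dx\ge De$, $x\ge0$ with $x^*=e$, $c_c=D^T\gamma$ and $E=D^TP$. So the next theorem determines the worst ratio $\rho^*/\rho_a$ for such cost sets.

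**Theorem 4.2.** *If (5) is solvable on a polytope $U=-U$, then it is affinely solvable on $(2d+1)^{-1}U$. For each $d$, no smaller factor than $2d+1$ works for all systems and all such polytopes.*

**Proof.** Fix $\xi\in K$. Deleting rows and rescaling the others, we may assume that $\xi=e$, so that $\sum_iq_i=0$. Let the $q_i$ span a space of dimension $r\le d$. By Lewis's theorem [21], this space has an inner product for which

$$\sum_j\langle y,\hat q_j\rangle q_j=y\qquad\text{for all }y\text{ in the space}.$$

Here $w_j=\langle q_j,q_j\rangle^{1/2}$ and $\hat q_j=q_j/w_j$, with $\hat q_j=0$ if $q_j=0$. Taking traces gives $\sum_jw_j=r$.

Define vectors $\xi^i$ and a linear map $Y$ by

$$\xi^i=e_i+w_ie-\big(\langle q_i,\hat q_j\rangle\big)_j,\qquad Yy=\sum_j\langle y,\hat q_j\rangle p_j .$$

By the Cauchy–Schwarz inequality $\xi^i\ge0$, and so $\xi^i\in K$. Moreover,

$$\sum_i\xi^i=(r+1)e,\qquad p_i-Yq_i=\sum_j\xi^i_jp_j-w_i\sum_jp_j .$$

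By (6), $\|p_i-Yq_i\|_U\le\gamma^T\xi^i+w_i\gamma^Te$. Summing over $i$ gives $R(e,Y)\le(2r+1)\gamma^Te$, and Lemma 2.3(ii) applies.

To prove sharpness, fix $\nu\ge2$ and consider the system

$$\frac1{d+1}+u_{jl}+v_j\ge0\quad(0\le j\le d,\ 1\le l\le\nu),\qquad\text{where }v_0=-v_1-\dots-v_d .$$

It has a solution exactly when $\sum_j\min_lu_{jl}\ge-1$. Let $1_j$ be the indicator vector of the $\nu$ positions $(j,\cdot)$, and put

$$\beta=\frac{1-2/\nu}{d+1},\qquad u^{jl}=-2e_{jl}+\frac2\nu1_j+\beta e .$$

For each $u^{jl}$, the minima over the $d+1$ groups sum to $-1$ and the maxima sum to $1$. Hence the system is solvable on $U=\operatorname{conv}\{\pm u^{jl}\}$.

Suppose that $v(u)$ is an affine solution on $\theta U$. Evaluate inequality $(j,l)$ at $\theta u^{jl}$, average over $l$, and sum over $j$. The average of $u^{jl}$ over $l$ is $\beta e$ for every $j$, so the terms $v_j$ cancel. What remains is

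$$1\ge\theta\,(2d+1-2d/\nu).$$

Letting $\nu\to\infty$ finishes the proof. □

The cube is one such polytope, so the explicit bound $\rho^*\le(2d+1)\rho_a$ also holds for problem (2).

## 5. Illustrative examples

We apply the test first to a nondegenerate point and then to a degenerate one.

**Example 1.** The following problem is Example 2 of [1]:

$$\begin{aligned}\min\ &-x_1-2x_2+[1,2]x_3\\ \text{s.t. }&x_1+2x_2+[-1,1]x_3\le3,\\ &x_1+[-1,3]x_2+[1,2]x_3\le[4,5],\\ &x_1,x_2,x_3\ge0.\end{aligned}$$

At $x^*=(1,1,0)^T$ we have

$$D=\begin{pmatrix}-1&-2&1\\0&0&1\end{pmatrix},\qquad c_c=(-1,-2,\tfrac32)^T,\qquad E=(0,0,\tfrac12)^T,$$

so $d=0$. The equations in (3) give $\lambda=(1,\frac12)^T$ and $\Lambda=(0,\frac\rho2)^T$. Hence $\rho_a=\rho^*=1$. The point $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal, and it loses this property under any symmetric widening of the cost interval.

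**Example 2.** In (15), let $\mathcal G$ consist of the rows of a $k\times k$ Hadamard matrix $H$ and their negatives. Then $N=2k$ and $d=k-1$. Since $\|Hz\|_\infty\ge\|z\|_2$, Lemma 4.1 gives $\rho^*\ge1/\sqrt k$.

Taking $\lambda_g=1/(2k)$ and $\Lambda_{g,\cdot}=-g^T/(2k^2)$ shows that $\rho_a=1/k$. Thus $\rho^*/\rho_a\ge\sqrt{d+1}$.

For $k=2$ we have $\rho^*=1$ and $\rho_a=\frac12$. Here $c_c=(1,0,0)^T$ lies on the boundary of the cone generated by any three of the four rows $(1,\pm1,\pm1)$ of $D$. So every test based on a single basis certifies only the radius zero.

## 6. Conclusion

For IvLP with inequality constraints and nonnegative variables, one linear program determines the radius of strong optimality exactly at nondegenerate points, and within a factor $O(\sqrt d)$ at points of degeneracy $d\ge1$. Its worst-case loss has order $\min\{k,\sqrt{k\ln(1+d/k)}\}$ for interval costs, and it is $2d+1$ for general centrally symmetric cost polytopes. Theorems 3.1 and 4.2 make no sign assumptions on the data, so they also apply to affine decision rules with fixed recourse.

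Two questions remain open. First, our proof gives $C\approx2.1\cdot10^5$, so the explicit bounds $k$ and $2d+1$ are better for problems of moderate size. The best constant is unknown. Second, our lower bounds concern the test (3). They do not exclude a different polynomial-time algorithm with a factor $o(\sqrt d)$.

## References

[1] J. Luo, W. Li, Q. Wang, Checking strong optimality of interval linear programming with inequality constraints and nonnegative constraints, J. Comput. Appl. Math. 260 (2014) 180–190.

[2] J. Luo, W. Li, Strong optimal solutions of interval linear programming, Linear Algebra Appl. 439 (2013) 2479–2493.

[3] W. Li, J. Luo, C. Deng, Necessary and sufficient conditions of some strong optimal solutions to the interval linear programming, Linear Algebra Appl. 439 (2013) 3241–3255.

[4] M. Hladík, On strong optimality of interval linear programming, Optim. Lett. 11 (2017) 1459–1468.

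[5] M. Hladík, Complexity of necessary efficiency in interval linear programming and multiobjective linear programming, Optim. Lett. 6 (2012) 893–899.

[6] R.E. Wendell, The tolerance approach to sensitivity analysis in linear programming, Management Sci. 31 (1985) 564–578.

[7] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, Math. Program. 99 (2004) 351–376.

[8] S. Sadraddini, R. Tedrake, Linear encodings for polytope containment problems, in: IEEE Conference on Decision and Control, 2019.

[9] Z. Gao, M. Inuiguchi, Robust optimality analysis for linear programming problems with uncertain objective function coefficients: an outer approximation approach, Kybernetika 59 (1) (2023).

[10] M. Hladík, Robust optimal solutions in interval linear programming with forall-exists quantifiers, arXiv:1403.7427.

[11] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, Math. Program. 134 (2012) 491–531.

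[12] A. Kulmburg, L. Schäfer, M. Althoff, Approximability of the containment problem for zonotopes and ellipsotopes, arXiv preprint, 2024.

[13] S. Khot, A. Naor, Linear equations modulo 2 and the $L_1$ diameter of convex bodies, SIAM J. Comput. 38 (2008) 1448–1463.

[14] F. Eisenbrand, T. Rothvoss, M. Russo, R. Skorupinski, Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.

[15] M.I. Kadec, M.G. Snobar, Some functionals over a compact Minkowski space, Math. Notes 10 (1971) 694–696.

[16] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[17] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[18] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, Proc. Amer. Math. Soc. 108 (1990) 363–369.

[19] V. Reis, T. Rothvoss, Linear-size $\ell_1$ sparsifiers, preprint, 2026. (Cited from memory, for attribution only.)

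[20] L.C. Lau, R. Wang, H. Zhou, Spectral sparsification by deterministic discrepancy walk, in: Symposium on Simplicity in Algorithms, 2025.

[21] D.R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.
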